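# How Many Rules Does a Fuzzy System Need? A Sharp Asymptotic Law for Smooth Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every continuous function on a cube can be approximated both by Mamdani (max–min) rules and by logical (min–max) rules. We ask which kind needs fewer rules when all membership functions may be chosen freely.

For every continuously differentiable non-decreasing function $f$ on $[0,1]^n$, $n\ge2$, we prove that the smallest number of rules giving uniform accuracy $\varepsilon$ is $(c(f)+o(1))\,\varepsilon^{-(n-1)}$, with the same constant for both kinds. The constant is the product of an explicit variational quantity and of the density of the thinnest covering of $\mathbb R^{n-1}$ by translates of a simplex. For example, $x_1x_2$ needs asymptotically $1/(2e\varepsilon)$ rules, and $x_1x_2x_3$ needs $3/(8e^2\varepsilon^2)$. Without monotonicity, either kind of rule can win by an arbitrarily large factor.

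## 1 Formulation of the Problem: Which of the Two Fuzzy Architectures Is Smaller?

**Two fastest architectures.** Kreinovich, Nguyen, and Sriboonchitta [6] study networks built from minima, maxima, and functions of one variable. They find that, with one non-linear layer, the shallowest universal approximators are the *Mamdani networks*

$$a(x)=\max_{1\le k\le K}\ \min_{1\le i\le n}\mu_{ki}(x_i)$$

and the *logical networks*

$$a(x)=\min_{1\le k\le K}\ \max_{1\le i\le n}\mu_{ki}(x_i).$$

Each of the $K$ terms is a *rule*. Since both architectures are universal and have the same depth, the comparison in [6] turns to interpretability.

**A natural question.** There is another computational resource to compare: every rule occupies its own processors. For a given function and a given accuracy, how many rules are needed, and which architecture needs fewer?

The distributive law does not settle this, since it converts $K$ rules of one kind into $n^K$ rules of the other. Counting parameters does not directly settle it either, since one rule already contains $n$ arbitrary functions.

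**What is known.** Error estimates for particular constructions give sufficient numbers of rules; see [14, 15] for systems with defuzzification, and [11] for fuzzy disjunctive and conjunctive normal forms. Sugeno systems with a bounded number of rules are nowhere dense [8]. Mamdani and logical control have been compared by other criteria, such as smoothness [9]. For $n=2$, our question concerns an approximate version of the Schein rank of a fuzzy relation [5]. Approximating a single upper level set by orthants is the problem of approximate Pareto sets [10].

The closest sharp result known to us is due to Gaubert, McEneaney, and Qu [2]. Building on Gruber's work on polytopes [3], they obtain asymptotically exact errors for maxima of quadratic functions with a prescribed Hessian. Their uniform-error constant is determined by a sphere-covering density and an integral of a local quantity. We know of no sharp asymptotic rule count for freely chosen membership functions.

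**What we do in this paper.** We find this count for all continuously differentiable monotone functions. Unlike a quadratic term in [2], a fuzzy rule can be accurate along a whole increasing curve. The answer therefore involves a global problem of routing such curves through the cube. Section 2 gives the formula, Section 3 shows that it cannot be obtained by treating the level sets separately, and Section 4 describes cases in which the two architectures differ. Proofs are in the Appendix.

## 2 For Smooth Monotone Functions, the Two Approaches Tie: Main Results

**Notation.** Throughout, $n\ge2$, $d=n-1$, $Q=[0,1]^n$, and $\mathbf 1=(1,\dots,1)$. Inequalities between points are coordinate-wise, and "non-decreasing" refers to this order.

**Definition 1.** For a continuous function $f$ on $Q$, let $M(f,\varepsilon)$ be the smallest number of rules in a Mamdani network with continuous functions $\mu_{ki}:[0,1]\to\mathbb R$ such that $|a-f|\le\varepsilon$ on $Q$. Let $L(f,\varepsilon)$ be the same number for logical networks.

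*Comment.* As in [6], we approximate by the output of the network itself, with no defuzzification. We do not require the $\mu_{ki}$ to be normalized. If $f$ has values in $[0,1]$, they can be truncated to $[0,1]$ at no cost. Clearly, $L(f,\varepsilon)=M(1-f,\varepsilon)$.

**First ingredient: coverings by simplices.** Let $N(E,T)$ be the smallest number of translates of $T$ that cover $E$. We use the following standard fact [12, Chapter 1]. There is a number $\theta_d$, the *translative covering density of a simplex*, such that for every cube $E$ and every non-degenerate simplex $T$ in $\mathbb R^d$,

$$\lim_{\delta\to0}\delta^d\,N(E,\delta T)=\theta_d\,\frac{\operatorname{vol}E}{\operatorname{vol}T}.\tag{1}$$

Obviously $\theta_1=1$, and Januszewski [4] proved that $\theta_2=3/2$.

**Second ingredient: the widest cross-section.**

**Definition 2.** The *width* of a non-decreasing function $f\in C^1(Q)$ is

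$$W(f)=\sup_u\int_Q\ \min_{1\le i\le n}\Big(\partial_iu\cdot\prod_{j\ne i}\partial_jf\Big)\,dx,\tag{2}$$

where the supremum is over all non-decreasing $C^1$ functions $u:Q\to[0,1]$.

One can think of $u$ as a smoothed step across a surface which an increasing curve crosses only once. The integral measures the demand for rules on that surface.

**Proposition 1.** *Let $f\in C^1(Q)$ be non-decreasing. Then*

$$\lim_{\varepsilon\to0}\varepsilon^{d}M(f,\varepsilon)=\lim_{\varepsilon\to0}\varepsilon^{d}L(f,\varepsilon)=c(f),\qquad\text{where } c(f)=\frac{d!\,\theta_d}{2^d}\,W(f).$$

- *The constant $c(f)$ is finite. It is positive if and only if all $n$ partial derivatives of $f$ are simultaneously positive at some point. In this case, $M(f,\varepsilon)/L(f,\varepsilon)\to1$.*
- *Both limits also equal $c(f)$ for every function $F(x)=f(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the $\varphi_i$ are continuous maps of $[0,1]$ onto $[0,1]$.*

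**Why this is true.** A rule can be identified with an increasing curve. Near a level surface of $f$, each such curve takes care of a small simplex, so the curves must cross this surface at least as densely as the members of a thinnest covering. This gives the lower bound.

For the upper bound, we first find an incompressible flow of increasing curves that has enough density everywhere and nearly the smallest total flux. The flow alone is not enough: the simplices change shape along it, so a good covering at one level need not remain a covering at the next. We keep rebuilding the covering by a relay that uses an arbitrarily small share of spare rules.

For logical rules, the simplices are reflected through a point. This changes neither $\theta_d$ nor $W(f)$.

**The cost of imitating other "and"-operations.** For smooth strict t-norms, the width can be found in closed form.

**Proposition 2.** *Let $g\in C^1((0,1])$ satisfy $g'<0$, $g(1)=0$, and $g(0+)=\infty$. Suppose that $f(x)=g^{-1}(g(x_1)+\dots+g(x_n))$, extended by continuity, belongs to $C^1(Q)$. Then*

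$$M(f,\varepsilon)\sim L(f,\varepsilon)\sim\theta_d\Big(\frac{\lambda}{2\varepsilon}\Big)^d,\qquad\text{where }\lambda=\sup_{0<t<1}\frac{g(t)}{|g'(t)|}.$$

*In particular, the product $x_1\cdots x_n$ needs asymptotically $\theta_{n-1}\,(2e\varepsilon)^{-(n-1)}$ rules of either kind.*

*Discussion.* For two and three inputs, this gives $1/(2e\varepsilon)$ and $3/(8e^2\varepsilon^2)$. Finding the constant for four inputs is equivalent to finding the thinnest translative covering of space by tetrahedra. To our knowledge, this problem is open; a recent preprint [16] gives $\theta_3\ge27/16$.

## 3 Can the Rules Be Counted One Level at a Time?

**A natural guess.** If a Mamdani network $a$ with $K$ rules has accuracy $\varepsilon$, then $\{a\ge t\}$ is a union of $K$ product sets that lies between $\{f\ge t+\varepsilon\}$ and $\{f\ge t-\varepsilon\}$. Many problems about fuzzy sets reduce to problems about such cuts. One might thus expect the most expensive cut to determine the number of rules.

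In fact, this guess can be wrong by any factor.

**Proposition 3.** *For every $\eta\in(0,1)$, there is a non-decreasing $C^\infty$ function $f$ on $[0,1]^2$ such that:*

- *for all $t$ and all $\varepsilon>0$, some union of at most $\eta/\varepsilon+2$ axis-parallel rectangles lies between $\{f\ge t+\varepsilon\}$ and $\{f\ge t-\varepsilon\}$;*
- *nevertheless, $\lim_{\varepsilon\to0}\varepsilon M(f,\varepsilon)\ge1/2$.*

*Discussion.* Different cuts can be expensive in places that no increasing curve connects. Rules then cannot be shared between these cuts. This is why (2) uses all non-decreasing $u$, and not only functions of $f$.

## 4 Auxiliary Results: When the Two Approaches Differ

**Case of convex fuzzy sets.** Words such as "medium" are usually described by *convex* fuzzy sets, for which every set $\{\mu\ge t\}$ is an interval. Let $M^c$ be the Mamdani count when all $\mu_{ki}$ are convex in this sense. Let $L^c$ be the logical count when all $1-\mu_{ki}$ are convex; here, all $n$ terms of a logical rule are read as negated conditions. Then $L^c(F,\varepsilon)=M^c(1-F,\varepsilon)$.

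**Proposition 4.** *Let $f\in C^1(Q)$ be non-decreasing with $W(f)>0$, and let $F(x)=f(|2x_1-1|,\dots,|2x_n-1|)$. Then*

$$\lim_{\varepsilon\to0}\frac{M^c(F,\varepsilon)}{L^c(F,\varepsilon)}=2^n.$$

So, with convex fuzzy sets, logical rules win on the symmetric bowl $F$ by the asymptotic factor $2^n$. Mamdani rules win by the same factor on the hill $1-F$.

**Case of non-monotone interaction.** The tie can also fail with unrestricted membership functions. An example is the relation "$x_1$ is close to $x_2$".

**Proposition 5.** *Let $\beta(s)=(\max(0,1-s^2))^2$. For a positive integer $k$, let $f_k(x_1,x_2)=\beta(k(x_1-x_2))$. Then*

$$\liminf_{\varepsilon\to0}\frac{M(f_k,\varepsilon)}{L(f_k,\varepsilon)}\ge\frac{k}{48}.$$

*For $1-f_k$, the roles of $M$ and $L$ are exchanged.*

## A Proofs

### Proof of Proposition 1

The local use of covering densities in Lemma 2 follows the pattern of [2, 3]. Lemma 3 is a continuous relative of Dilworth's theorem [1] and of the duality between flows and cuts in a domain [13].

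**Elementary properties of the width.** Put $\rho=\prod_j\partial_jf$ and $\Omega=\{x\in(0,1)^n:\rho(x)>0\}$. Every $u$ in (2) satisfies $\int_Q\partial_iu\le1$. Hence $W(f)$ is finite, and for any other non-decreasing $\tilde f\in C^1(Q)$,

$$|W(f)-W(\tilde f)|\le\sum_i\sup_Q\Big|\prod_{j\ne i}\partial_jf-\prod_{j\ne i}\partial_j\tilde f\Big|.\tag{3}$$

The integrand in (2) vanishes wherever $\rho=0$. If $\rho\not\equiv0$, then $u=(f-f(0))/(f(\mathbf 1)-f(0))$ gives a positive integral. This proves the positivity criterion.

**Step 1: rules are chains.** A *chain* is a totally ordered set of points. We say that $p$ *$\delta$-serves* $x$ if

$$p\le x\quad\text{and}\quad f(x)-f(p)\le\delta.$$

A family of chains $\delta$-serves a set if each point of this set is $\delta$-served by a point of one of the chains. Let $K(f,\delta)$ be the smallest number of chains in $Q$ that $\delta$-serve $Q$. Write $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, so that $F=f\circ\varphi$.

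**Lemma 1.** *For $0<\delta<2\varepsilon$, we have $K(f,2\varepsilon)\le M(F,\varepsilon)\le K(f,\delta)$.*

*Proof.* Take a Mamdani network that approximates $F$ within $\varepsilon$. For each of its rules $R(x)=\min_i\mu_i(x_i)$ and each $t\le\max R$, define a point $p(t)$ by

$$p(t)_i=\min\{\varphi_i(s):\mu_i(s)\ge t\}.\tag{4}$$

These points form a chain. We have $p(t)=\varphi(z)$ for some $z$ with $R(z)\ge t$, so $f(p(t))=F(z)\ge t-\varepsilon$.

Every point of $Q$ has the form $\varphi(x)$, and some rule satisfies $t:=R(x)\ge F(x)-\varepsilon$. For this rule, $p(t)\le\varphi(x)$ and $f(p(t))\ge f(\varphi(x))-2\varepsilon$. This proves the first inequality.

Conversely, take chains that $\delta$-serve $Q$. For each such chain $\mathcal C$ and each $s\in\mathbb R$, put

$$\bar\mu_i(s)=\sup\big(\{f(0)\}\cup\{f(p):p\in\mathcal C,\ p_i\le s\}\big).$$

The $n$ sets $\{p\in\mathcal C:p_i\le x_i\}$ are initial segments of $\mathcal C$, so they are nested. The smallest of them is $\{p\in\mathcal C:p\le x\}$. Thus the function $\bar a(x)=\max_{\mathcal C}\min_i\bar\mu_i(x_i)$ satisfies $f-\delta\le\bar a\le f$ on $Q$.

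Replace each $\bar\mu_i$ by the continuous non-decreasing function

$$\mu_i(s)=\frac\delta2+\frac1\eta\int_s^{s+\eta}\bar\mu_i.\tag{5}$$

The resulting network $a$ satisfies

$$f(x)-\delta\le\bar a(x)\le a(x)-\delta/2\le\bar a(x+\eta\mathbf 1)\le f(x)+O(\eta).$$

So $|a-f|\le\varepsilon$ for small $\eta>0$. The functions $\mu_i\circ\varphi_i$ then give a network for $F$. ∎

It is now enough to prove that

$$\lim_{\delta\to0}\delta^dK(f,\delta)=d!\,\theta_d\,W(f).\tag{6}$$

Indeed, (6) and Lemma 1 give the limit for $M$. To treat $L$, let $f^*(z)=1-f(\mathbf 1-z)$. This function is non-decreasing, and $1-F(x)=f^*(\mathbf 1-\varphi(x))$. The substitution $u^*(z)=1-u(\mathbf 1-z)$ in (2) shows that $W(f^*)=W(f)$. Hence $L(F,\varepsilon)=M(1-F,\varepsilon)$ has the same limit.

**Step 2: the lower bound.** First note that, uniformly for $x$ in a compact subset of $\Omega$, as $\delta\to0$,

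$$p\in Q\ \ \delta\text{-serves }x\quad\Longrightarrow\quad|x-p|=O(\delta).\tag{7}$$

Indeed, all partial derivatives exceed some $\alpha>0$ in an $r$-neighborhood of this subset. Along the segment from $x$ to $p$, the function $f$ therefore drops by at least $\alpha\min(r,|x-p|)$.

**Lemma 2.** *Suppose that for each $\delta>0$ we have $K_\delta$ chains in $Q$, and that every compact subset of $\Omega$ is $\delta$-served by them for all sufficiently small $\delta$. Then*

$$\liminf_{\delta\to0}\delta^dK_\delta\ge d!\,\theta_d\,W(f).$$

*Proof.* Close each chain, add $0$ and $\mathbf 1$, and fill the gaps by segments. We obtain non-decreasing curves $\gamma_k:[0,n]\to Q$. We parametrize them by the sum of the coordinates, so they are Lipschitz. For $f(0)\le t\le f(\mathbf 1)$, let $q_k(t)$ be the first point of $\gamma_k$ at which $f=t$.

Take $u$ as in (2) and a continuous $\chi:\Omega\to[0,1]$ with compact support. Put $w=\chi\cdot\min_i(\partial_iu/\partial_if)$, extended by zero outside $\Omega$. Since $\partial_iu\ge w\,\partial_if$ for all $i$,

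$$1\ge\int_0^n(u\circ\gamma_k)'\ge\int_0^nw(\gamma_k)\,(f\circ\gamma_k)'=\int w(q_k(t))\,dt.$$

Summing over $k$, we get

$$K_\delta\ge\int\sum_kw(q_k(t))\,dt.\tag{8}$$

Fix $t$, and let $\Gamma=\Omega\cap\{f=t\}$. By monotonicity and the implicit function theorem, $\Gamma$ is a graph over an open set in the space of $x'=(x_1,\dots,x_d)$. Let $E$ be a closed cube in this open set, and let $\Gamma_E$ be the part of $\Gamma$ above it. Take a smaller concentric cube $E'$ and numbers $0<\alpha_j<\min_{\Gamma_E}\partial_jf$.

For small $\delta$, every $x'\in E'$ is the projection of a point $x$ with $f(x)=t+\delta$ at distance $O(\delta)$ from $\Gamma_E$. This $x$ is served by a point of some $\gamma_k$ at which $f\ge t$. Hence it is also served by $q=q_k(t)$.

By (7), for small $\delta$, the point $q$ lies in $\Gamma$ above the interior of $E$, and $\sum_{j\le d}\alpha_j(x_j-q_j)\le\delta$. In other words, $x'\in q'+\delta T$, where

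$$T=\Big\{h\in\mathbb R^d:h\ge0,\ \sum_{j\le d}\alpha_jh_j\le1\Big\},\qquad\operatorname{vol}T=\frac1{d!\,\alpha_1\cdots\alpha_d}.$$

So at least $N(E',\delta T)$ of the points $q_k(t)$ lie in $\Gamma$ above the interior of $E$.

Apply (1), and let $E'\to E$ and $\alpha_j\to\min_{\Gamma_E}\partial_jf$. Multiply the resulting bound by $\min_{\Gamma_E}w$, and add over the cubes of a fine grid that meet the projection of $\Gamma\cap\operatorname{supp}w$. As the grid is refined, these sums converge, and we obtain

$$\liminf_{\delta\to0}\delta^d\sum_kw(q_k(t))\ge d!\,\theta_d\int_\Gamma w\prod_{j\le d}\partial_jf\;dx'.$$

Now use (8), Fatou's lemma, and the substitution $dt=\partial_nf\,dx_n$. This gives

$$\liminf_{\delta\to0}\delta^dK_\delta\ge d!\,\theta_d\int_\Omega w\rho\,dx.$$

As $\chi$ increases to $1$ on $\Omega$, the last integral tends to the integral in (2). Taking the supremum over $u$ completes the proof. ∎

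**Step 3: a flow with nearly the smallest flux.** If $\nabla\tilde f\ge\nabla f$ on $Q$, then $K(f,\delta)\le K(\tilde f,\delta)$. We can take for $\tilde f$ a polynomial that is sufficiently $C^1$-close to $f+\eta\sum_ix_i$, with $\eta>0$ small. By (3), it is thus enough to prove the upper bound in (6) when *$f$ is a polynomial whose partial derivatives are all positive on $Q$*. We assume this in Steps 3 and 4.

Put $\tau(x)=\sum_ix_i$ and $\Pi=\{\tau=0\}$. The *flux* of a vector field $V$ through a subset of $\Pi$ is the integral of $\sum_iV_i$ over this subset with respect to $dx_1\cdots dx_d$.

**Lemma 3.** *For every $A>W(f)$, there is a bounded, smooth, divergence-free vector field $V$ on $\mathbb R^n$ such that:*

- *all components $V_i$ are bounded below by a positive constant;*
- *$V\cdot\nabla f>\rho$ on $Q$;*
- *the streamlines that meet $Q$ cross $\Pi$ in a set of flux less than $A$.*

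*Proof.* Choose $A'$ with $W(f)<A'<A$. Let $\zeta$ be a smooth even probability density supported in $[-r,r]^n$, where $r<1/3$ will be small.

A *route* is a non-decreasing curve $\gamma:\mathbb R\to\mathbb R^n$, parametrized by $\tau$, that passes through $-\mathbf 1$ and $2\cdot\mathbf 1$ and follows the diagonal outside $[-1,2]^n$. For each route, put

$$V_\gamma(x)=\int\zeta(x-\gamma(s))\,\gamma'(s)\,ds.$$

This field is smooth, bounded, and non-negative. Its divergence is $-\int\frac d{ds}\zeta(x-\gamma(s))\,ds=0$. Its flux through $\Pi$ is $\int\zeta=1$, because $\Pi-\gamma(s)=\{\tau=-s\}$. All these fields vanish outside one closed cylinder $Z\supset Q$ around the diagonal, with bounded cross-section. Let $\mathcal V$ be their convex hull.

We claim that for small $r$, some $V^0\in\mathcal V$ satisfies $A'\,V^0\cdot\nabla f>\rho$ on $Q$.

Suppose not. Then the convex set $\{A'\,V\cdot\nabla f-\rho:V\in\mathcal V\}\subset C(Q)$ misses the open cone of strictly positive functions. By the Hahn–Banach theorem, there is a probability measure $\nu$ on $Q$ such that, for every route,

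$$A'\int V_\gamma\cdot\nabla f\,d\nu\le I,\qquad\text{where } I=\int\rho\,d\nu>0.$$

In terms of the smooth non-negative field $b=\zeta*(\nabla f\,\nu)$, this says that $\int b(\gamma)\cdot\gamma'\le I/A'$.

For $x\in[-1,2]^n$, let $U(x)$ be the supremum of $\int b(\gamma)\cdot\gamma'$ over all non-decreasing curves from $-\mathbf 1$ to $x$. Each such curve extends to a route, so $0\le U\le I/A'$. By appending a coordinate segment, we see that for $h>0$,

$$U(x+he_i)-U(x)\ge\int_0^hb_i(x+se_i)\,ds\ge0.$$

In particular, $U$ is non-decreasing and hence Lebesgue measurable. On the cube $Q_r=[-2r,1+2r]^n$, the smooth function $u=\zeta*U$ therefore satisfies

$$0\le u\le I/A',\qquad\partial_iu\ge\zeta*\zeta*(\partial_if\,\nu).$$

The derivatives $\partial_jf$ are positive and Lipschitz near $Q$. So, for small $r$, there is a constant $C$ depending only on $f$ such that for all $i$ and all $x\in Q_r$,

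$$\partial_iu(x)\prod_{j\ne i}\partial_jf(x)\ge(1-Cr)\int(\zeta*\zeta)(x-z)\,\rho(z)\,d\nu(z).$$

Take the minimum over $i$ and integrate over $Q_r$. The integral in (2) is unchanged when the cube is rescaled together with both functions. Hence

$$\frac I{A'}\,W(f_r)\ge(1-Cr)\,I,\qquad\text{where }f_r(x)=f((1+4r)x-2r\mathbf 1).$$

After cancelling $I$, the measure $\nu$ no longer appears. By (3), $W(f_r)\to W(f)<A'$, so this inequality is false for small $r$. This proves the claim.

Finally, put $V=A'V^0+\eta\mathbf 1$ with $\eta>0$. Outside $Z$, the streamlines are straight lines parallel to the diagonal, so every streamline that meets $Q$ stays in $Z$. The flux through $Z\cap\Pi$ is $A'+O(\eta)$, which is less than $A$ for small $\eta$. ∎

**Step 4: from the flow to chains.**

**Lemma 4.** *For every $A>W(f)$, we have $\limsup_{\delta\to0}\delta^dK(f,\delta)\le d!\,\theta_d\,A$.*

*Proof.* Take the field $V$ from Lemma 3, and put $\sigma=\sum_iV_i$.

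*Flow coordinates.* Along the flow of $V/\sigma$, the function $\tau$ grows with unit speed, so each streamline crosses $\Pi$ exactly once. We label the streamline through a point of $\Pi$ by

$$y=\Big(\int_0^{x_1}\sigma\,dx_1,\ x_2,\dots,x_d\Big)\in\mathbb R^d,$$

where the integral is taken within $\Pi$, with $x_2,\dots,x_d$ fixed. Lebesgue measure in $y$ is then the flux. Thus the compact set $Y=y(Q)$ has volume less than $A$.

The map $x\mapsto(y(x),\tau(x))$ is a diffeomorphism of $\mathbb R^n$. Its inverse $X(y,\tau)$ satisfies

$$\partial_\tau X_i=V_i/\sigma\ge c_0>0.\tag{9}$$

The Jacobian of $x\mapsto(y,\tau)$ equals $\sigma$. Indeed, these two densities agree on $\Pi$, and both define measures invariant under the flow of $V/\sigma$. For $\sigma$, invariance follows from $\operatorname{div}V=0$.

Let $B(z)$ be the derivative of $y$ at $z$. Its kernel is spanned by $V(z)$. For every vector $\xi$, the linear map $h\mapsto(B(z)h,\ \xi\cdot h)$ has determinant $\xi\cdot V(z)$: the determinant is proportional to $\xi\cdot V(z)$, and the choice $\xi=\mathbf 1$ fixes the factor.

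*The local simplices.* For $z\in Q$, put

$$\Delta(z)=\{h\ge0:\nabla f(z)\cdot h=1\},\qquad T(z)=B(z)\Delta(z)\subset\mathbb R^d.$$

The convex hull of $0$ and $\Delta(z)$ has volume $1/(n!\,\rho(z))$. The map $h\mapsto(B(z)h,\nabla f(z)\cdot h)$ sends it to a cone of height $1$ with base $T(z)$. Therefore

$$\operatorname{vol}T(z)=\frac{V(z)\cdot\nabla f(z)}{d!\,\rho(z)}>\frac1{d!}.$$

By compactness, there are $\kappa\in(0,1/2)$ and finitely many simplices of volume $1/d!$ such that every $(1-2\kappa)T(z)$ contains one of them. Fix $\eta>0$. By (1), there are $\ell>0$ and an integer

$$N\le(1+\eta)\,d!\,\theta_d\,\ell^d\tag{10}$$

such that, for every $z\in Q$, the cube $[0,\ell]^d$ is covered by $N$ translates of $(1-2\kappa)T(z)$.

*One streamline serves one simplex.* There is a constant $C$ with the following property. For each fixed $D$ and all sufficiently small $\delta$, suppose that

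$$x,z\in Q,\qquad|x-z|\le D\delta,\qquad y(x)\in y^0+\delta(1-2\kappa)T(z).$$

Then $x$ is $\delta$-served by a point $p=X(y^0,s)$ with $\tau(x)-C\delta\le s\le\tau(x)$. For now, we allow $p$ to lie outside $Q$.

To see this, write $y(x)-y^0=\delta(1-2\kappa)B(z)h$ with $h\in\Delta(z)$, and put

$$\tilde h=(1-2\kappa)h+\kappa\,\frac{V(z)}{V(z)\cdot\nabla f(z)}.$$

Then $\delta B(z)\tilde h=y(x)-y^0$ and $\nabla f(z)\cdot\tilde h=1-\kappa$. Uniformly in $z$ and $h$, the coordinates of $\tilde h$ are bounded below by a positive constant, and $\tau(\tilde h)\le C$ for some $C$. For $p=X(y^0,\tau(x)-\delta\,\tau(\tilde h))$, Taylor's formula gives

$$x-p=\delta\tilde h+O(\delta^2),\qquad f(x)-f(p)=(1-\kappa)\delta+O(\delta^2).$$

This proves the property.

*The relay.* Fix a positive integer $m$. Tile $\mathbb R^d$ by cubes of side $\ell\delta$, and group them into disjoint *rows* of $m$ consecutive cubes along the first axis. Since $Y$ is compact and $\operatorname{vol}Y<A$, for small $\delta$ at most $A/(m\ell^d\delta^d)$ rows meet $Y$.

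Consider one such row, with cubes $E_0,\dots,E_{m-1}$. We will serve it by $m+1$ teams of $N$ chains. While $m$ teams are at work, the remaining team moves to the cube that it will take over next.

Let $H>C$ be a constant to be chosen below. Define the *bricks*

$$P_j=X\big(E_{j\bmod m}\times[jH\delta,\ (j+m)H\delta]\big),\qquad j\in\mathbb Z.$$

They cover all streamlines of the row. For each brick that meets $Q$, choose $z_j\in P_j\cap Q$. Then choose points $y_{j,1},\dots,y_{j,N}$ such that the sets $y_{j,k}+\delta(1-2\kappa)T(z_j)$ cover $E_{j\bmod m}$. Allowing repetitions, we can assume that each of these sets meets the cube. Put

$$\Gamma_{j,k}=X\big(\{y_{j,k}\}\times[(jH-C)\delta,\ (j+m)H\delta]\big).$$

By (9), each arc $\Gamma_{j,k}$ is a chain. By the property just proved, for small $\delta$ these $N$ arcs serve $P_j\cap Q$.

Now let $j'\ge j+m+1$, and take points $X(y,s)\in\Gamma_{j,k}$ and $X(y',s')\in\Gamma_{j',k}$. Then

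$$s'-s\ge(H-C)\delta,\qquad|y'-y|\le C'\delta,$$

where $C'$ does not depend on $H$ or $\delta$. Let $\Lambda$ be a Lipschitz constant of $X$ on a fixed box whose interior contains $Y\times[0,n]$. For small $\delta$, all our parameters lie in this box, so

$$X_i(y',s')-X_i(y,s)\ge\big(c_0(H-C)-\Lambda C'\big)\delta.$$

Choose $H$ so that the right-hand side is positive. Then, for a fixed $k$, all arcs $\Gamma_{j,k}$ with $j$ in one residue class modulo $m+1$ form a single chain. So $(m+1)N$ chains serve the part of $Q$ that belongs to this row.

Finally, truncate all coordinates to $[0,1]$. This maps chains to chains in $Q$. If $p$ is one of the serving points constructed above for $x\in Q$, its truncation $p^+$ satisfies $p\le p^+\le x$. Since $f$ is non-decreasing near $Q$, the point $p^+$ also serves $x$.

By (10), for small $\delta$,

$$K(f,\delta)\le\frac{A\,(m+1)N}{m\,\ell^d\delta^d}\le\Big(1+\frac1m\Big)(1+\eta)\,d!\,\theta_d\,A\,\delta^{-d}.$$

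It remains to let $m\to\infty$ and $\eta\to0$. ∎

Lemmas 2 and 4 give (6), and thus Proposition 1. ∎

### Proof of Proposition 2

Put $z_i=g(x_i)$, $r=\sum_iz_i$, and $G=g^{-1}$, so that $f=G(r)$. A function $u$ from (2) becomes a non-increasing function $v(z)$ with values in $[0,1]$, and the integral becomes

$$\int_{(0,\infty)^n}|G'(r)|^d\,\min_i|\partial_iv|\,dz.$$

Write $z=r\omega$, where $\omega\ge0$ and $\sum_i\omega_i=1$. Then $dz=r^d\,dr\,d\omega$, and the total measure of the set of all $\omega$ is $1/d!$. With $t=G(r)$, we have

$$\min_i|\partial_iv|\le\sum_i\omega_i|\partial_iv|=-\frac{\partial}{\partial r}v(r\omega),\qquad r\,|G'(r)|=\frac{g(t)}{|g'(t)|}\le\lambda.$$

Integrating first over $r$, we get $W(f)\le\lambda^d/d!$.

Conversely, take $u=\chi(f)$, where $\chi$ increases smoothly from $0$ to $1$ within a small neighborhood of some $t\in(0,1)$. All the derivatives $\partial_iv$ are then equal. As the neighborhood shrinks, the integral tends to $(g(t)/|g'(t)|)^d/d!$.

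Thus $W(f)=\lambda^d/d!$, and Proposition 1 applies. For the product, $g(t)=-\ln t$, so $\lambda=\max_t(-t\ln t)=1/e$. ∎

### Proof of Proposition 3

Choose a smooth function $\psi:\mathbb R\to[0,\eta]$ with $0\le\psi'\le1$ and $\psi'(1)=1$. Put

$$f(x)=x_1+\psi(x_1+x_2).$$

In (2), take $u=\chi(x_1+x_2)$, where $\chi$ increases smoothly from $0$ to $1$ near the point $1$. The integral is $\int_Q\chi'(x_1+x_2)\,\psi'(x_1+x_2)\,dx$. It tends to $1$ as the step becomes sharp. So $W(f)\ge1$, and Proposition 1 gives the second statement.

For the first statement, use the rectangle $Q\cap\{x_1\ge t\}$, on which $f\ge t$. All remaining points of $\{f\ge t+\varepsilon\}$ satisfy $t-\eta\le x_1\le t$. Divide this part of $Q$ into at most $\lceil\eta/\varepsilon\rceil$ closed vertical strips of width at most $\varepsilon$.

In each strip that meets $\{f\ge t+\varepsilon\}$, take a lowest point $z$ of the intersection. Use the part of the strip with $x_2\ge z_2$ as a rectangle. Since $0\le\partial_1f\le2$ and $\partial_2f\ge0$, we have $f\ge f(z)-2\varepsilon\ge t-\varepsilon$ on this rectangle. ∎

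### Proof of Proposition 4

Here $\varphi_i(s)=|2s-1|$. Recall that the functions (5) are non-decreasing on all of $\mathbb R$.

*Logical networks.* The networks that we constructed for $1-F=f^*(\mathbf 1-\varphi)$ use non-decreasing functions of $1-|2x_i-1|$. These are convex fuzzy sets. Together with $L^c\ge L$, this gives $\varepsilon^dL^c(F,\varepsilon)\to c(f)$.

*Mamdani networks, upper bound.* For non-decreasing $\mu_i$,

$$\min_i\mu_i(|2x_i-1|)=\max_{s\in\{-1,1\}^n}\ \min_i\mu_i\big(s_i(2x_i-1)\big).$$

All membership functions on the right are monotone, hence convex as fuzzy sets. So $\limsup\varepsilon^dM^c(F,\varepsilon)\le2^nc(f)$.

*Mamdani networks, lower bound.* For each $\varepsilon$, take a smallest network with convex fuzzy sets. In each rule, choose a point $m_i$ at which $\mu_i$ is largest. The *type* of the rule is the sign vector $s$ with $s_i=1$ if $m_i\ge1/2$, and $s_i=-1$ otherwise.

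Fix a sign vector $s$ and a compact subset of $\Omega$. For $z$ in this subset, define $x$ by $s_i(2x_i-1)=z_i$. As in Lemma 1, there is a rule $R$ whose point $p(t)$ from (4), with $t=R(x)$, $2\varepsilon$-serves $z$.

By (7), all coordinates of $p(t)$ are positive for small $\varepsilon$, uniformly in $z$. So the interval $\{\mu_i\ge t\}$ does not contain $1/2$. It contains both $x_i$ and $m_i$, and therefore $R$ has type $s$.

Thus the chains of each single type satisfy the assumption of Lemma 2, with $\delta=2\varepsilon$. Adding the $2^n$ resulting bounds, we get $\liminf\varepsilon^dM^c(F,\varepsilon)\ge2^nc(f)$. ∎

### Proof of Proposition 5

*Mamdani networks.* We use a fooling set, as in communication complexity [7]. Let $\varepsilon\le1/12$, and consider the points

$$z^j=\Big(\frac1{2k}+\frac{3\varepsilon j}k,\ \frac{3\varepsilon j}k\Big),\qquad j=0,1,\dots,\Big\lfloor\frac k{6\varepsilon}\Big\rfloor.$$

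At each of them, $f_k=\beta(1/2)$, so some rule has value at least $\beta(1/2)-\varepsilon$.

If one rule did this for two indices $j>j'$, it would also do so at the point $(z^j_1,z^{j'}_2)$. But $\beta'\le-1$ on $[1/2,3/4]$, and $\beta$ is non-increasing on $[0,\infty)$. So $f_k\le\beta(1/2)-3\varepsilon$ at this point, which is a contradiction. Hence $M(f_k,\varepsilon)\ge k/(6\varepsilon)$.

*Logical networks.* We construct a Mamdani network for $1-f_k$. All membership functions below are continuous, with values in $[0,1]$.

For $j=0,\dots,k$, take a rule such that:

- its first function is $1$ for $|kx_1-j|\le1/2$, and $0$ for $|kx_1-j|\ge1$;
- its second function is $0$ for $|kx_2-j|\le2$, and $1$ for $|kx_2-j|\ge5/2$.

The maximum $a_0$ of these rules is $0$ when $k|x_1-x_2|\le1$, and $1$ when $k|x_1-x_2|\ge3$. Let $\tilde\beta$ be the $4$-periodic function that equals $\beta$ on $[-2,2]$. Then

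$$1-f_k(x)=\max\big(a_0(x),\ 1-\tilde\beta(kx_1-kx_2)\big).$$

Take $\lceil8/\varepsilon\rceil$ equally spaced points $s$ on the circle $\mathbb R/4\mathbb Z$. For each of them, use the rule

$$\min\big(\mu_s(kx_1),\ 1-\tilde\beta(s-kx_2)\big),$$

where $\mu_s$ is $1$ within circular distance $\varepsilon/4$ of $s$, and $0$ beyond distance $\varepsilon/2$. Since $\tilde\beta$ is $2$-Lipschitz, the maximum of these rules is within $\varepsilon$ of $1-\tilde\beta(kx_1-kx_2)$.

So $L(f_k,\varepsilon)=M(1-f_k,\varepsilon)\le8/\varepsilon+k+2$. Dividing the two bounds and letting $\varepsilon\to0$ gives $k/48$. ∎
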